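# A limit to the statistical stability of narrow band imaging of a point scatterer in Gaussian random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a point scatterer in a three dimensional random medium can be located from its echo at one frequency. The waves solve the Helmholtz equation, and the medium is a stationary isotropic Gaussian field restricted to a ball. We assume that its spectral density is bounded above, and is bounded below by a power law. We prove that no array outside the ball and no imaging method can then make the localization error vanish, even with noiseless data. This holds at every frequency and every strength of the fluctuations. When the fluctuations tend to zero, and then the radius of the ball tends to infinity, we find the minimax error with its exact constant. It is attained with a full aperture by moving the MUSIC peak along the phase gradient of the migrated image. The lower bounds come from lenses that displace a point source without changing its exterior field. Some assumption on the spectrum is necessary: for the autocorrelation $e^{-|x|^2/2}$, complete noiseless data determine the position exactly.

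**AMS classification scheme numbers.** 35R30, 35R60, 60G30, 78A46, 78A48

## 1 Introduction

An image formed through a random medium is called statistically stable if it depends little on the realization of the medium. Stability is usually obtained from bandwidth [3, 4, 5]. Chai, Moscoso and Papanicolaou [6] proposed to obtain it in narrow band from aperture. In a random phase model, they found that normalized variances of back-propagated signals vanish as the array grows. They concluded that MUSIC and their hybrid-$\ell_1$ method are stable for large arrays.

In this paper, we ask how much stability aperture can provide. We keep the form of the response matrix in [6], with a single scatterer, and we use the exact Green's function of the medium in place of its random phase approximation. We allow any array outside the medium and any imaging method.

Suppose that the medium is Gaussian, with a bounded spectral density that has a power law lower bound. We show that the error has a positive floor that is independent of the array (Theorem 3.1). For weak fluctuations of strength $\sigma$ and correlation length $l$ in a large ball, the floor is asymptotically an explicit multiple of $\sigma l$, and we give a method that attains it (Theorem 4.1). For the autocorrelation $(1+|x|)e^{-|x|}$, in the further limit of high frequency, the root mean square errors are about $2.60\,\sigma l$ for full aperture MUSIC and $1.76\,\sigma l$ for the best method.

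Such a floor does not follow from the fact that the medium distorts the wavefronts. Noiseless data are infinite dimensional, so terms that are negligible in a perturbation expansion may still reveal the position exactly. This happens for the autocorrelation $e^{-|x|^2/2}$ (Theorem 5.1). The two autocorrelations given as examples in [6] therefore lead to opposite answers. For the lower bounds we match the data of two positions *exactly*, by a change of the medium that is regular enough to preserve the null sets of its law.

The closest earlier lower bounds that we know concern reduced models of the data. Collier and Wilson [8] give Cramér–Rao bounds for finite arrays under a postulated distribution of the received signal. Liu, Yang, Chen and Maleki [14] give minimax bounds in a finite dimensional model with phase distortion. The effect of weak medium noise on particular imaging functionals is studied in [1], and our upper bound uses the same kind of first order expansion. We know of no earlier bound for the exact equation that is uniform over all arrays and methods.

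Several of our tools come from elsewhere. The design of an isotropic medium from a prescribed amplitude and phase appears in [12, 15], and the apparent displacement of a source by an anisotropic medium in [19]. Our gluing argument follows the strategy of Corvino [10] for the scalar curvature equation; see also [7, 11]. The change of Gaussian measure is due to Ramer [16]. The decay of multipoles is used to locate sources in a known background in [13].

We describe the data in §2 and state the general lower bound in §3. Weak fluctuations are treated in §4 and analytic media in §5. We conclude in §6, and the proofs follow in the appendices.

## 2 Data model

The medium fills $\Omega=\{|x|<L\}\subset\mathbb R^3$. The scatterer is at a point $y$ of the image window $W=\{|y|\le\rho\}$, where $0<3\rho<L$. Let $E$ be the space of real continuous functions on $\overline\Omega$, with the supremum norm. We extend these functions by zero. For $q\in E$, let $G_q(\cdot,y)$ be the outgoing solution of
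$$(\Delta+\kappa^2+q)\,G_q(\cdot,y)=-\delta_y .$$
It exists and is unique whatever the sign of $\kappa^2+q$, and $G_0(x,y)=e^{i\kappa|x-y|}/(4\pi|x-y|)$.

As in [6], we take $q=\kappa^2\sigma\mu(x/l)$ in $\Omega$. We assume that $\mu$ is a centered stationary isotropic Gaussian field with continuous paths and autocorrelation
$$R(|x|)=\int_{\mathbb R^3}e^{i\zeta\cdot x}s(\zeta)\,d\zeta,\qquad R(0)=1 .$$
In §3 and §4 we also assume that, for some integer $m_0$ and some $c,C>0$,
$$c\,(1+|\zeta|)^{-2m_0}\le s(\zeta)\le C. \tag{H}$$

An array with transducers at $x_1,\dots,x_N\notin\Omega$ records the response matrix
$$\widehat P=\alpha\,g\,g^T,\qquad g=[G_q(x_1,y),\dots,G_q(x_N,y)]^T, \tag{1}$$
where $\alpha\neq0$ is the reflectivity. As in [6, §5.2], this is the echo of the scatterer alone. It does not contain the direct backscatter of the medium.

We define the *complete data* by
$$D(q,y)=G_q(\cdot,y)\big|_{|x|=L},$$
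and denote their law by $\mathbb P_y$. They determine the field outside $\Omega$. An *estimator* $\hat y$ is a measurable function of $D$ and of an independent random variable. This covers every method based on (1), for any array, any illuminations and any independent additive noise. We write $d_{TV}(\mathbb P,\mathbb P')=\sup_A|\mathbb P(A)-\mathbb P'(A)|$.

## 3 Imaging with arbitrarily large arrays

### 3.1 The lower bound

**Theorem 3.1.** *Assume (H), and fix any $\kappa,l,\sigma>0$ and $L>3\rho$. Then*

1. *$d_{TV}(\mathbb P_y,\mathbb P_{y'})<1$ for all $y,y'\in W$;*
2. *$d_{TV}(\mathbb P_y,\mathbb P_{y'})\to0$ as $y'\to y$, for every $y\in W$.*

**Corollary 3.2.** *Under the same assumptions, the following hold with constants that do not depend on the array or on the method.*

1. *For every grid in $W$ with at least two points there is $p>0$ such that every estimator has $\mathbb P_y(\hat y\ne y)\ge p$ at some grid point $y$.*
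2. *For every $\varepsilon>0$ there is $\delta>0$ such that every estimator has $\mathbb P_y(|\hat y-y|\le\delta)\le\varepsilon$ at some $y\in W$.*

**Remark 3.3.** These results do not contradict the variance estimates in [6, Propositions 5.3 and 5.4]. Those concern the random phase model, and the variances are divided by a product of norms that diverges with the aperture. The mean of the mixed inner product computed there stays bounded, so the normalized signal vanishes together with its fluctuations. Also, $p$ may be very small on a coarse grid, which is consistent with the simulations in [6].

The proof uses two deterministic constructions.

### 3.2 A lens that displaces the scatterer

**Proposition 3.4.** *Let $\kappa>0$ and $r_0>|y-y'|$. There is a real smooth function $k_0$, compactly supported in $\{|x-y|<r_0\}$, such that $G_{k_0}(x,y')=G_0(x,y)$ for $|x-y|\ge r_0$.*

One pair of media with equal data says nothing about probabilities. We need such a lens for every medium in an open set, and it must be smoother than the medium itself. We obtain it by gluing.

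### 3.3 Gluing with a real refractive index

Fix an integer $n\ge1$ and a shell $\Sigma=\{r_1<|x-x_0|<r_2\}$. Let $Z(\Sigma)$ be the space of real $C^n(\mathbb R^3)$ functions supported in $\overline\Sigma$. If $(\Delta+V)u=0$ in $\Sigma$ with $V$ real and bounded, the flux
$$\mathrm{Fl}(u)=\operatorname{Im}\int_{|x-x_0|=r}\bar u\,\partial_ru$$
does not depend on $r$.

We call $(\Sigma,u_*)$ *gluable* if there are a neighborhood $\mathcal N$ of $u_*$ in $C^1(\overline\Sigma)$ and a smooth map $\Gamma:\mathcal N\times\mathcal N\to Z(\Sigma)$, with $\Gamma(u,u)=0$, that have the following property. Let $V$ be real and bounded, and let $u_0,u_1\in\mathcal N$ solve $(\Delta+V)u=0$ with equal fluxes. Then
$$\big(\Delta+V+\Gamma(u_0,u_1)\big)u=0$$
has a solution $u\in C^1(\overline\Sigma)$ with the Cauchy data of $u_1$ on the inner sphere and those of $u_0$ on the outer sphere.

**Proposition 3.5.** *Let $u_*$ be a smooth function of $r=|x-x_0|$ near $r=r_1>0$, such that $r^2\operatorname{Im}(\bar u_*u_*')$ is a positive constant. Then $(\Sigma,u_*)$ is gluable if $r_2-r_1$ is small enough.*

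The correction $\Gamma$ is real and has $n$ derivatives, although $V$ is only bounded.

## 4 Weak fluctuations as a special case: the optimal error

### 4.1 MUSIC, the hybrid-$\ell_1$ method and a correction

Consider a full aperture in the far field. Write $G_q(r\theta,y)\sim F(\theta)e^{i\kappa r}/(4\pi r)$, and form the migrated image
$$\mathcal I(z)=\frac1{4\pi}\int_{S^2}F(\theta)e^{i\kappa\theta\cdot z}\,d\theta .$$
For one scatterer, the MUSIC functional is an increasing function of $|\mathcal I|$. The hybrid-$\ell_1$ problem has one constraint, whose coefficients have moduli proportional to $|\mathcal I|^2$. Hence both methods select the grid points where $|\mathcal I|$ is largest.

Let $\hat y_0$ be a maximizer of $|\mathcal I|$ over $\overline\Omega$. For $\beta\in\mathbb R$, let $\hat y_\beta$ be the point of $\overline\Omega$ nearest to
$$\hat y_0+\frac{12\,l\beta}{\pi\kappa}\operatorname{Im}\frac{\nabla\mathcal I(\hat y_0)}{\mathcal I(\hat y_0)} . \tag{2}$$
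This estimator needs $F$ only up to a constant factor, so it does not require $\alpha$.

### 4.2 The minimax error

Let $\zeta$ be a random vector with density $s$. Define
$$Q(t)=\frac t2\log\Big|\frac{1+t}{1-t}\Big|-1,\qquad
\mathcal V(\beta)=\frac94\,\mathbb E\left[\left(\frac{Q\big(|\zeta|/(2\kappa l)\big)}{|\zeta|}+\beta\,\mathbf 1_{\{|\zeta|<2\kappa l\}}\right)^2\right],$$
and let $\mathcal V_*=\min_\beta\mathcal V(\beta)$. The minimax risk over all estimators is
$$\mathcal R(\sigma,L)=\inf_{\hat y}\,\sup_{y\in W}\mathbb E_y|\hat y-y|^2 .$$

**Theorem 4.1.** *Assume (H), and fix $\kappa,l,\rho>0$. Then $\mathcal V_*>0$ and*
$$\lim_{L\to\infty}\liminf_{\sigma\to0}\frac{\mathcal R(\sigma,L)}{\sigma^2l^2}=\lim_{L\to\infty}\limsup_{\sigma\to0}\frac{\mathcal R(\sigma,L)}{\sigma^2l^2}=\mathcal V_* . \tag{3}$$
*For every $\beta$,*
$$\lim_{L\to\infty}\lim_{\sigma\to0}\ \sup_{y\in W}\frac{\mathbb E_y|\hat y_\beta-y|^2}{\sigma^2l^2}=\mathcal V(\beta). \tag{4}$$
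*Moreover, as $\kappa l\to\infty$,*
$$\mathcal V(0)\to\tfrac94\,\mathbb E|\zeta|^{-2},\qquad \mathcal V_*\to\tfrac94\operatorname{Var}\big(|\zeta|^{-1}\big). \tag{5}$$

Thus, in this regime, raising the frequency does not remove the floor either.

**Remark 4.2.** The order of the limits is part of the statement. Since $\sigma\to0$ first, the accumulated phase distortion is small. For strong distortion we have Theorem 3.1, but no explicit constants.

### 4.3 An example

For $R(t)=(1+t)e^{-t}$ we have $s(\zeta)=4\pi^{-2}(1+|\zeta|^2)^{-3}$, so (H) holds. Here $\mathbb E|\zeta|^{-1}=4/\pi$ and $\mathbb E|\zeta|^{-2}=3$. Letting $\sigma\to0$, then $L\to\infty$, and then $\kappa l\to\infty$, we obtain the following errors.

| Method | Root mean square error |
|---|---|
| Full aperture MUSIC or hybrid-$\ell_1$ peak, $\hat y_0$ | $\frac32\sqrt3\;\sigma l\approx2.60\,\sigma l$ |
| Corrected peak (2), with $\beta=4/\pi$ | $\frac32\sqrt{3-16/\pi^2}\;\sigma l\approx1.76\,\sigma l$ |
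| Lower bound for all arrays and methods | $\frac32\sqrt{3-16/\pi^2}\;\sigma l$ |

In this limit, the full aperture methods of [6] can be improved by a factor of about $1.47$, and by no more.

## 5 Imaging in analytic media

The lower bound in (H) cannot be dropped.

**Theorem 5.1.** *Let $q,q'\in E$ be restrictions of entire functions on $\mathbb C^3$, and let $y,y'\in\Omega$. If $D(q,y)$ is a constant multiple of $D(q',y')$, then $y=y'$.*

**Corollary 5.2.** *Let $R(t)=e^{-t^2/2}$, and let $y$ belong to a known finite grid. Take an increasing sequence of arrays whose union is dense in the sphere $|x|=L$. Then there are estimators, based on the noiseless matrices (1), whose probability of error tends to zero.*

The proof reads $y$ from exponentially small multipoles. We make no claim of robustness to noise.

## 6 Conclusions

For Gaussian media that satisfy (H), aperture alone cannot make the error in locating a scatterer from its narrow band echo vanish. The obstruction is local: a change of the medium near the scatterer imitates a displacement at all exterior points at once. For weak fluctuations in a large ball we have found the resulting error and a method that attains it. The optimal error for strong distortion, and for several scatterers, remains open.

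## Appendix

## A The lens and the gluing

**Proof of Proposition 3.4.** Take $y=0$ and $y'=\delta e$, with $|e|=1$ and $\delta>0$. We first find a smooth function $c(t)$, equal to $\delta$ near $t=0$ and to $0$ near $[r_0,\infty)$, such that
$$|c'|<1,\qquad\int_0^\infty\frac{c'(t)}t\,dt=0. \tag{6}$$
Choose $\varepsilon>0$ with $\delta+2\varepsilon<r_0$. Choose $\varphi_1\in C_c^\infty(\varepsilon,r_0)$ with $0\le\varphi_1<1$ and $\int\varphi_1>\delta+\varepsilon$. Since $\int_0^\varepsilon dt/t=\infty$, there is $\varphi_2\in C_c^\infty(0,\varepsilon)$ with $0\le\varphi_2<1$ and $\int\varphi_2/t=\int\varphi_1/t$. Then $c'=\delta(\varphi_2-\varphi_1)/\int(\varphi_1-\varphi_2)$ satisfies (6).

The wavefronts will be the spheres $x=c(t)e+t\theta$, $\theta\in S^2$. Since $|c'|<1$, they foliate $\mathbb R^3\setminus\{y'\}$, and $\nabla t=\theta/(1+c'e\cdot\theta)$. Their orthogonal trajectories satisfy
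$$\frac{d\theta}{dt}=-\frac{c'(t)}t\big(e-(e\cdot\theta)\theta\big).$$
So $\theta(t)$ is the image of the initial direction $\theta_0$ under the flow of a fixed vector field, at time $\int_0^tc'(t')\,dt'/t'$. Let $\mathcal J(t,\theta_0)$ be the Jacobian of this map. By (6), $\mathcal J=1$ for $t$ near $0$ and near $[r_0,\infty)$.

Set $A=(4\pi t)^{-1}(|\nabla t|\mathcal J)^{-1/2}$. In the coordinates $(t,\theta_0)$, the volume element is $|\nabla t|^{-1}t^2\mathcal J\,dt\,d\theta_0$ and $\nabla t=|\nabla t|^2\partial_t$. Since $A^2|\nabla t|\,t^2\mathcal J$ is constant, $\nabla\cdot(A^2\nabla t)=0$. Hence $u=Ae^{i\kappa t}$ solves $(\Delta+\kappa^2+k_0)u=0$ away from $y'$, with the real function
$$k_0=\kappa^2(|\nabla t|^2-1)-\Delta A/A .$$
We have $u=G_0(\cdot,y')$ near $y'$, and $u=G_0(\cdot,0)$ near $\{|x|\ge r_0\}$. So $k_0$ vanishes in both regions, and $u=G_{k_0}(\cdot,y')$. ∎

**Proof of Proposition 3.5.** Let $\varepsilon=r_2-r_1\le1$ and $d(x)=\operatorname{dist}(x,\partial\Sigma)$. We use Banach spaces of real functions on $\Sigma$, normed by the best constant $C$:
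$$Y_k=\{f\in L^\infty:\ |f|\le Cd^k\},\qquad X_k=\{a\in C^1:\ |a|+d|\nabla a|+d^2|\Delta a|\le Cd^k\}.$$

*Step 1: a decomposition.* There are linear maps $\mathcal P,\mathcal Q$ such that, for $f\in Y_k$ and all $j\ge0$,
$$f=\Delta\mathcal Pf+\mathcal Qf,\qquad\|\mathcal Pf\|_{X_{k+2}}\le C_k\|f\|_{Y_k},\qquad|\nabla^j\mathcal Qf|\le C_{k,j}\,d^{k-j}\|f\|_{Y_k}, \tag{7}$$
with constants independent of $\varepsilon$.

To construct them, cover $\Sigma$ by Whitney balls $B_i$, with centers $x_i$ and radii $d_i=d(x_i)/10$, so that the balls $3B_i$ have bounded overlap. Let $\varphi_i$ be a subordinate partition of unity. Let $\chi_i\in C_c^\infty(3B_i)$ equal $1$ on $2B_i$, with $|\nabla^j\chi_i|\le C_jd_i^{-j}$. Put $w_i=-(4\pi|x|)^{-1}*(\varphi_if)$ and
$$\mathcal Pf=\sum_i\chi_iw_i,\qquad\mathcal Qf=-\sum_i\big(2\nabla\chi_i\cdot\nabla w_i+w_i\Delta\chi_i\big).$$
The bound $|\nabla^jw_i|\le Cd_i^{k+2-j}\|f\|_{Y_k}$ holds everywhere for $j\le1$, and outside $2B_i$ for all $j$. This gives (7).

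*Step 2: the linear problem.* Write $u_*'/u_*=p_1+ip_2$, $w=r^2|u_*|^2$ and $\mathcal L=\Delta+2p_1\partial_r$. By assumption, $wp_2=c_0$ is a positive constant. Also
$$w\mathcal Lb=\partial_r(w\,\partial_rb)+wr^{-2}\Delta_{S^2}b. \tag{8}$$
Fix $0\le\psi\in C_c^\infty(r_1,r_2)$ with $\int w\psi\,dr=1$. Let $k=n+1$, and let $Z'$ be the Banach space of real $h\in C^n(\Sigma)$ with $|\nabla^jh|\le Cd^{k-j}$ for $j\le n$. Extension by zero embeds $Z'$ in $Z(\Sigma)$. Consider
$$\mathcal A(a,b,h,\tau)=\big(\mathcal La-2p_2\partial_rb+h,\ \ \mathcal Lb+2p_2\partial_ra+\tau\psi\big),$$
as a map from $X_{k+2}\times X_{k+3}\times Z'\times\mathbb R$ to $Y_k\times Y_{k+1}$. We claim that it has a bounded right inverse $\mathcal S$ for small $\varepsilon$.

Given $(f_1,f_2)$, set
$$a_1=\mathcal Pf_1,\qquad f_3=f_2-2p_2\partial_ra_1\in Y_{k+1},\qquad b_1=\mathcal Pf_3,\qquad g=\mathcal Qf_3 .$$
Let $\tau$ be the mean over $S^2$ of $\bar g(\theta)=\int w\,g(r\theta)\,dr$. By (7), $\bar g\in C^{k+1}(S^2)$. Let $\phi$ be the solution with mean zero of $\Delta_{S^2}\phi=\bar g-\tau$. Then $\phi$ and $\Delta_{S^2}\phi$ are both in $C^{k+1}(S^2)$. Hence $b_2=r^2\psi(r)\phi(\theta)$ and $\mathcal Lb_2$ are in $C^{k+1}$, with compact support in $\Sigma$. Define
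$$a_2(r\theta)=\frac1{2c_0}\int_{r_1}^rw\,(g-\tau\psi-\mathcal Lb_2)\,dr' ,$$
so that $\mathcal Lb_2+2p_2\partial_ra_2+\tau\psi=g$.

By (8), this integral vanishes at $r=r_2$. We may therefore integrate from the nearer boundary sphere, and (7) gives $|\nabla^ja_2|\le Cd^{k+2-j}$ for $j\le k+1$. It follows that
$$h=\mathcal Qf_1-\mathcal La_2+2p_2\partial_rb_2\in Z'.$$
All these operations are linear and bounded, and
$$\mathcal A(a_1+a_2,\,b_1+b_2,\,h,\,\tau)=(f_1,f_2)+\big(2p_1\partial_ra_1-2p_2\partial_rb_1,\ 2p_1\partial_rb_1\big).$$
The last term involves only $a_1$ and $b_1$. By (7), its norm is at most $C\varepsilon\|(f_1,f_2)\|$, with $C$ independent of $\varepsilon$. A Neumann series proves the claim. We now fix $\varepsilon$.

*Step 3: the nonlinear problem.* Let $\chi(r)$ be smooth, equal to $0$ near $r_1$ and to $1$ near $r_2$. For $u_0,u_1$ near $u_*$, put
$$U=\chi u_0+(1-\chi)u_1,\qquad \mathbf p=\frac{\nabla U}U-\frac{\nabla u_*}{u_*},\qquad \eta=\frac{2\nabla\chi\cdot\nabla(u_0-u_1)+(u_0-u_1)\Delta\chi}{U}.$$
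We identify $(f_1,f_2)$ with $f_1+if_2$, and write $z=a+ib$. If $u_0,u_1$ solve $(\Delta+V)u=0$, then
$$(\Delta+V+h+i\tau\psi)(Ue^z)=Ue^z\big[\mathcal A(a,b,h,\tau)+\eta+2\mathbf p\cdot\nabla z+\nabla z\cdot\nabla z\big].$$
With $(a,b,h,\tau)=\mathcal Sf$, the bracket vanishes when
$$f+\eta+2\mathbf p\cdot\nabla z+\nabla z\cdot\nabla z=0. \tag{9}$$

Equation (9) does not involve $V$. The function $\eta$ is supported in a fixed compact subset of $\Sigma$, and $|\nabla z|\le Cd^{k+1}\|f\|$. So the left side of (9) is a smooth function of $(f,u_0,u_1)$ with values in $Y_k\times Y_{k+1}$. At $(0,u_*,u_*)$ it vanishes, and its derivative in $f$ is the identity. The implicit function theorem gives a smooth solution $f(u_0,u_1)$, and $f(u,u)=0$ by uniqueness. We define $\Gamma(u_0,u_1)=h$.

Since $z$ and $\nabla z$ vanish on $\partial\Sigma$, the function $u=Ue^z$ has the required Cauchy data. Green's formula gives
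$$\mathrm{Fl}(u_0)-\mathrm{Fl}(u_1)=\operatorname{Im}\int_\Sigma\bar u\,\Delta u=-\tau\int_\Sigma\psi|u|^2 .$$
Equal fluxes therefore force $\tau=0$. ∎

## B Proof of results in §3

From now on $n=m_0+4$.

### B.1 Matching the data

Let $\mathcal Gf=\int_\Omega G_0(\cdot,x)f(x)\,dx$. For real $q$, the operator $I-\mathcal Gq$ is invertible on $C(\overline\Omega)$, by Rellich's lemma and unique continuation [9, Chapter 8]. We have
$$G_q(\cdot,y)-G_0(\cdot,y)=(I-\mathcal Gq)^{-1}\mathcal G\big(qG_0(\cdot,y)\big)=\mathcal G\big(qG_q(\cdot,y)\big). \tag{10}$$
We use two consequences.

First, let $y\notin\overline\Sigma$. The function $G_0(\cdot,y)$ depends continuously on $y$, both in $L^2(\Omega)$ and uniformly near $\overline\Sigma$. So by (10), $G_q(\cdot,y)\in C^1(\overline\Sigma)$ is smooth in $q$, and it is jointly continuous in $(q,y)$ together with its derivative in $q$.

Second, near $y$ the difference $G_q(x,y)-(4\pi|x-y|)^{-1}$ is bounded, and its gradient grows at most logarithmically. The imaginary part $\operatorname{Im}G_q(\cdot,y)$ solves the homogeneous equation, so it is $C^1$. Computing the flux on small spheres gives
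$$\mathrm{Fl}\big(G_q(\cdot,y)\big)=\operatorname{Im}G_q(y,y)>0. \tag{11}$$
For the sign, note that the flux is a positive multiple of $\|F\|^2_{L^2(S^2)}$. If $F=0$, then Rellich's lemma and unique continuation give $G_q(\cdot,y)=0$ away from $y$, which is impossible.

**Lemma B.1.** *Let $(\Sigma,u_*)$ be gluable, with $\overline\Sigma\subset\Omega$, and let $B$ be the open ball bounded by its inner sphere. Let $y_0,y_1\in B$ and $q_0,k_0\in E$, with $k_0=0$ outside $B$. Suppose that*
$$G_{q_0}(\cdot,y_0)=G_{q_0+k_0}(\cdot,y_1)=u_*\quad\text{on }\overline\Sigma .$$
*Then for $(q,y,k)$ near $(q_0,y_0,k_0)$, with $k=0$ outside $B$, there is $H=H(q,y,k)\in Z(\Sigma)$ such that*
$$D(q,y)=D(q+k+H,\,y_1), \tag{12}$$
$$\|H\|_{Z(\Sigma)}\le C\,\|G_q(\cdot,y)-G_{q+k}(\cdot,y_1)\|_{C^1(\overline\Sigma)} . \tag{13}$$
*Both $H$ and $\partial_qH$ are jointly continuous in $(q,y,k)$.*

**Proof.** Set $u_0=G_q(\cdot,y)$, $G'=G_{q+k}(\cdot,y_1)$ and $t=\mathrm{Fl}(u_0)/\mathrm{Fl}(G')$. The function $u_1=\operatorname{Re}G'+it\operatorname{Im}G'$ solves the same equation as $G'$, with the same source. It has the same flux as $u_0$.

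Let $H=\Gamma(u_0,u_1)$. Take $u_1$ in $B$, the glued solution in $\Sigma$, and $u_0$ outside. The result is $C^1$ across both spheres and is outgoing, so it equals $G_{q+k+H}(\cdot,y_1)$. This proves (12), and also
$$G_{q+k+H}(\cdot,y_1)=\operatorname{Re}G'+it\operatorname{Im}G'\quad\text{in }B. \tag{14}$$
The bound (13) holds because $\Gamma$ is locally Lipschitz and vanishes on the diagonal, and $|t-1|\le C\|u_0-G'\|_{C^1(\overline\Sigma)}$. The continuity follows from that of the Green's functions. ∎

### B.2 Changing the Gaussian measure

In this subsection and in Appendix C, $\mu_l$ denotes $\mu(\cdot/l)$. Its spectral density is $s_l(\xi)=l^3s(l\xi)$. With $\hat f(\xi)=\int fe^{-i\xi\cdot x}dx$, its Cameron–Martin space $\mathcal H_\infty$ on $\mathbb R^3$ has the norm
$$\|f\|^2=(2\pi)^{-6}\int|\hat f|^2/s_l\,d\xi .$$
By (H), the Sobolev space $H^{m_0}(\mathbb R^3)$ embeds continuously and densely in $\mathcal H_\infty$.

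Let $\gamma$ be the law of $\mu_l$ on $E$. Its Cameron–Martin space $\mathcal H$ consists of the restrictions of functions in $\mathcal H_\infty$. These are dense in $E$, so every nonempty open set has positive measure [2].

Let $Z$ be the space of real $C^n(\mathbb R^3)$ functions supported in $\overline\Omega$. Expand $h\in Z$ in a real Fourier series on a cube containing $\overline\Omega$. The coefficients of frequency $j\in\mathbb Z^3$ are $O((1+|j|)^{-n}\|h\|_Z)$, and the corresponding sines and cosines have $\mathcal H$ norm $O((1+|j|)^{m_0})$. Since $n=m_0+4$,
$$h=\sum_j\lambda_j(h)e_j,\qquad\sum_j\|\lambda_j\|_{Z^*}\|e_j\|_{\mathcal H}<\infty. \tag{15}$$
Thus bounded operators from $E$ to $Z$ restrict to trace class operators on $\mathcal H$. This allows us to use the following case of Ramer's theorem [16]; see also [2, 17].

*Let $U\subset E$ be open and let $K:U\to Z$ be $C^1$. Suppose that $I+K$ is injective and that $I+K'$ is invertible on $E$ at every point. Then, for Borel sets $A\subset U$,*
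$$\gamma\big((I+K)A\big)=\int_A\Lambda\,d\gamma,\qquad\Lambda=\big|{\det}_2(I+K'|_{\mathcal H})\big|\,e^{-\delta K-\frac12\|K\|_{\mathcal H}^2}>0\ \text{ a.e.} \tag{16}$$

Here $\det_2$ is the Carleman determinant and $\delta K$ is the Gaussian divergence. By (15),
$$\delta K=\sum_j\big[\lambda_j(K)\,\tilde e_j-\lambda_j(K'e_j)\big],$$
where $\tilde e_j$ is the centered Gaussian variable of variance $\|e_j\|^2_{\mathcal H}$ associated with $e_j$. Note that $\sum_j\|\lambda_j\||\tilde e_j|<\infty$ almost surely, because its expectation is finite.

**Lemma B.2.** *Let $D_\nu$ and $\tilde D_\nu$ be two sequences of measurable maps on $E$. Suppose that every point of $E$ lies in an open ball $U$ on which, for large $\nu$,*
$$D_\nu=\tilde D_\nu\circ(I+K_\nu).$$
*Suppose that $K_\nu:U\to Z$ is $C^1$ with $\|K_\nu'\|_{E\to E}\le\frac12$, and that $\|K_\nu\|_Z+\|K'_\nu\|_{E\to Z}\to0$ pointwise on $U$. Then the total variation distance between the laws of $D_\nu$ and $\tilde D_\nu$ under $\gamma$ tends to zero.*

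**Proof.** Formula (16) applies on each $U$, and $\Lambda_\nu\to1$ almost everywhere. By dominated convergence, $\int_U(1-\Lambda_\nu)_+\,d\gamma\to0$. Hence $\gamma(A)\le\gamma((I+K_\nu)A)+o(1)$, uniformly in $A\subset U$.

Countably many of the balls cover $E$. So, given $\varepsilon>0$, there are finitely many disjoint compact sets $A_i$, each inside one ball, with total measure above $1-\varepsilon$. The corresponding maps $K_{\nu,i}$ are uniformly Lipschitz in $E$, so they tend to zero uniformly on $A_i$. The sets $(I+K_{\nu,i})A_i$ are therefore disjoint for large $\nu$. Uniformly over events $\mathcal E$,
$$\gamma(D_\nu\in\mathcal E)\le\varepsilon+o(1)+\sum_i\gamma\Big((I+K_{\nu,i})\big(A_i\cap\{D_\nu\in\mathcal E\}\big)\Big)\le\varepsilon+o(1)+\gamma(\tilde D_\nu\in\mathcal E).$$
Applying this also to the complement of $\mathcal E$ completes the proof. ∎

### B.3 Proof of Theorem 3.1

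Here $\sigma$ is fixed, and we apply §B.2 to the law of $q=\kappa^2\sigma\mu_l$, which is a dilate of $\gamma$.

*Part 1.* Choose $|y-y'|<r_0<r_1<r_2<L-\rho$, and let $k_0$ be the lens of Proposition 3.4. Let $\Sigma$ be the shell centered at $y$, and let $u_*=G_0(\cdot,y)$. By Proposition 3.5, $(\Sigma,u_*)$ is gluable if $r_2$ is close to $r_1$. Lemma B.1, with $q_0=0$, $y_0=y$ and $y_1=y'$, gives a $C^1$ map
$$T(q)=q+k_0+H(q),\qquad D(q,y)=D(T(q),y'),$$
defined near $q=0$.

We show that $T'(0)=I+H'(0)$ is injective. Suppose that $\dot q+H'(0)\dot q=0$. Then $\dot q$ is supported in $\overline\Sigma$. Let dots denote derivatives at $q=0$ in the direction $\dot q$. The left side of (14) has zero derivative, so
$$\dot G'=-i\dot t\operatorname{Im}G_{k_0}(\cdot,y')\quad\text{in }B.$$
For $r_0<|x-y|<r_1$ this equals $-i\dot t\operatorname{Im}G_0(\cdot,y)$, which is a smooth solution of the free equation on all of $\mathbb R^3$.

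Now $\dot G'$ is the outgoing solution of $(\Delta+\kappa^2+k_0)\dot G'=-\dot qu_*$. If we replace it in $B$ by $-i\dot t\operatorname{Im}G_0(\cdot,y)$, we get an outgoing solution of $(\Delta+\kappa^2)w=-\dot qu_*$. By uniqueness, $w$ is the derivative of $G_q(\cdot,y)$. So the two Green's functions in (13) have the same derivative on $\overline\Sigma$. Hence $H'(0)\dot q=0$, and $\dot q=0$.

The operator $H'(0)$ is compact on $E$, so $T'(0)$ is invertible. Thus (16) applies to $T$ on a neighborhood $U$ of $0$. Let $\mathcal E$ be an event with $\mathbb P_y(\mathcal E)=1$. The set $A=\{q\in U:D(q,y)\in\mathcal E\}$ has positive probability, and by (16) so does $T(A)$. On $T(A)$ we have $D(\cdot,y')\in\mathcal E$, so $\mathbb P_{y'}(\mathcal E)>0$. The two laws are therefore not mutually singular, which is the assertion.

*Part 2.* Fix $y\in W$ and any $q_0\in E$. We first find a shell around $y$ that is gluable for $G_{q_0}(\cdot,y)$. Using (11), define
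$$(M_\varepsilon u)(x)=4\pi\varepsilon\operatorname{Re}u(y+\varepsilon x)+i\,\frac{\operatorname{Im}u(y+\varepsilon x)}{\operatorname{Im}G_{q_0}(y,y)} .$$
This map is real linear and invertible. It takes solutions with a real potential $V$ to solutions with the potential $\varepsilon^2V(y+\varepsilon\,\cdot)$, and it multiplies all fluxes by one positive constant. So it preserves gluability in both directions.

By Proposition 3.5, some fixed shell $\Sigma_0$ centered at $0$ is gluable for $|x|^{-1}+i$. The local behavior found in §B.1 gives
$$M_\varepsilon G_{q_0}(\cdot,y)\to|x|^{-1}+i\quad\text{in }C^1(\overline{\Sigma}_0),\qquad\varepsilon\to0 .$$
Gluability is an open condition. Hence $y+\varepsilon\Sigma_0$ is gluable for $G_{q_0}(\cdot,y)$ when $\varepsilon$ is small.

Apply Lemma B.1 with $y_0=y_1=y$ and $k_0=0$. By (13), $H(q,y,0)=0$ for all $q$ near $q_0$, and so $\partial_qH(q,y,0)=0$ there. Let $y_\nu\to y$. By joint continuity, the maps $K_\nu(q)=H(q,y_\nu,0)$ satisfy the conditions of Lemma B.2 on a ball around $q_0$, with $D_\nu=D(\cdot,y_\nu)$ and $\tilde D_\nu=D(\cdot,y)$. Since $q_0$ was arbitrary, that lemma completes the proof. ∎

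**Proof of Corollary 3.2.** For two grid points, the two probabilities of error add up to at least $1-d_{TV}(\mathbb P_y,\mathbb P_{y'})>0$. This proves the first part.

For the second, choose $J>2/\varepsilon$ distinct points $y_j\in W$ with $d_{TV}(\mathbb P_{y_j},\mathbb P_0)\le\varepsilon/2$. Let $\delta$ be less than half their minimal distance. The events $\{|\hat y-y_j|\le\delta\}$ are disjoint, so one of them has $\mathbb P_0$ probability at most $1/J$. Its $\mathbb P_{y_j}$ probability is at most $\varepsilon$. ∎

## C Proof of results in §4

### C.1 The dipole kernel

Let $j_0,j_1$ be the spherical Bessel functions. Define real vector fields $\Phi,\Psi$ by
$$\Phi(x)+i\Psi(x)=3\kappa\,G_0(x,0)\,j_1(\kappa|x|)\frac{x}{|x|}=-3\,G_0(x,0)\,\nabla j_0(\kappa|x|). \tag{17}$$
They are odd and bounded by $C\min(1,|x|^{-2})$, so they belong to $L^2(\mathbb R^3)$.

The function $j_0(\kappa|x|)$ is the spherical mean of $e^{i\kappa\theta\cdot x}$, and $G_0(\cdot,0)$ has Fourier transform $(|\xi|^2-\kappa^2-i0)^{-1}$. With $t=|\xi|/(2\kappa)$, we get
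$$\hat\Phi+i\hat\Psi=-\frac{3i\kappa}{4\pi}\int_{S^2}\frac{\theta\,d\theta}{|\xi|^2-2\kappa\,\xi\cdot\theta-i0}=-\frac{3i\,\xi}{2|\xi|^2}\Big(Q(t)+\frac{i\pi t}2\mathbf 1_{\{t<1\}}\Big).$$
Both $\hat\Phi$ and $\hat\Psi$ are purely imaginary, so this formula determines each of them. For $b=4\kappa l\beta/\pi$ it gives
$$\int|\hat\Phi+b\hat\Psi|^2s_l\,d\xi=l^2\,\mathcal V(\beta). \tag{18}$$

Since $s>0$ and $Q(t)/t$ is not constant on $(0,1)$, we have $\mathcal V_*>0$.

To prove (5), it suffices to show that $Q(|\zeta|/(2\kappa l))/|\zeta|\to-1/|\zeta|$ in $L^2(s\,d\zeta)$, because the indicator tends to $1$ in that space. On $|\zeta|\le\kappa l$ this follows by dominated convergence. On the complement, (H) and the Cauchy–Schwarz inequality give
$$\int_{|\zeta|>\kappa l}Q^2|\zeta|^{-2}s\,d\zeta\le\Big(C\int_{|\zeta|>\kappa l}Q^4|\zeta|^{-4}d\zeta\Big)^{1/2}=O\big((\kappa l)^{-1/2}\big).$$

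### C.2 The upper bound

Fix $L$. The estimates below are uniform in $y\in W$. By (10),
$$\mathcal I(z)=j_0(\kappa|z-y|)+\int_\Omega q(x)G_q(x,y)\,j_0(\kappa|z-x|)\,dx .$$
For small $\|q\|$, the integral is $O(\|q\|)$ in $C^2(\mathbb R^3)$. Since $|j_0(t)|<1$ for $t>0$, the maximizer $\hat y_0$ is close to $y$, and it is an interior point. For $z$ near $y$, Taylor's formula and (17) give
$$\frac3{\kappa^2}\frac{\nabla\mathcal I(z)}{\mathcal I(z)}=-(z-y)+\sigma\int_\Omega\mu_l(x)(\Phi+i\Psi)(x-y)\,dx+O\big(\|q\|^2+|z-y|^2\big).$$
At $z=\hat y_0$ the real part of the left side vanishes, so $|\hat y_0-y|=O(\|q\|)$. Taking real and imaginary parts and using (2), we obtain
$$\hat y_\beta-y=\sigma\int_\Omega\mu_l(x)(\Phi+b\Psi)(x-y)\,dx+O\big(\sigma^2\|\mu_l\|_E^2\big).$$
This remains true when $\sigma\|\mu_l\|_E$ is not small, because $\hat y_\beta$ is bounded.

All moments of $\|\mu_l\|_E$ are finite by Fernique's theorem. So $\sigma^{-2}\mathbb E_y|\hat y_\beta-y|^2$ converges, uniformly in $y$, to the mean square of the last integral. Since $\Phi,\Psi\in L^2$ and $s$ is bounded, this mean square tends to (18) as $L\to\infty$, uniformly in $y\in W$. This proves (4) and the upper bound in (3).

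### C.3 The lower bound

*Step 1: a lens of nearly minimal norm.* By (18) and isotropy, the functional $f\mapsto\int f(\Phi_1+b\Psi_1)$ has squared norm $l^2\mathcal V(\beta)/3$ on $\mathcal H_\infty$. Hilbert space duality gives
$$\inf\Big\{\|f\|^2_{\mathcal H_\infty}:\ \int f\Phi_1=1,\ \int f\Psi_1=0\Big\}=\frac3{l^2\mathcal V_*}.$$
There are finitely many constraints, so the infimum is the same over the dense subspace $C_c^\infty(\mathbb R^3)$.

The average $3\int_{SO(3)}O_{11}f(O^{-1}x)\,dO$ is the orthogonal projection onto the functions of the form $x_1\varphi(|x|)$. It preserves $C_c^\infty$ and both constraints. We may therefore take a near minimizer $f_1=x_1\varphi(|x|)\in C_c^\infty$. Put $J=\|f_1\|^2_{\mathcal H_\infty}$ and, for $v\in\mathbb R^3$, $f_v=(v\cdot x)\varphi(|x|)$. By symmetry,
$$\int f_v\,(\Phi+i\Psi)\,dx=v,\qquad\|f_v\|^2_{\mathcal H_\infty}=J|v|^2, \tag{19}$$
and $3/J$ is as close to $l^2\mathcal V_*$ as we wish.

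Let $u_*=G_0(\cdot,0)$. Choose a shell $\Sigma$ centered at $0$, gluable for $u_*$, whose open inner ball contains the supports of the $f_v$. Take any $L>3\rho$ with $\overline\Sigma\subset\Omega$.

Only the term of degree one in the spherical expansion of $e^{-i\kappa\theta\cdot x}$ contributes to the far field of $\kappa^2\mathcal G(f_vu_*)$. By (17) and (19), this far field is
$$-3i\kappa^2\int f_v\,u_*\,j_1(\kappa|x|)\frac{\theta\cdot x}{|x|}\,dx=-i\kappa\,\theta\cdot v .$$
This is also the far field of $v\cdot\nabla_yG_0(\cdot,0)$. By Rellich's lemma,
$$\kappa^2\mathcal G(f_vu_*)=v\cdot\nabla_yG_0(\cdot,0)\quad\text{on }\overline\Sigma. \tag{20}$$

*Step 2: comparison with a Gaussian shift.* Fix $v$. Apply Lemma B.1 with $q_0=k_0=0$ and $y_0=y_1=0$, and set
$$K_\sigma(\mu_l)=\frac1{\kappa^2\sigma}H\big(\kappa^2\sigma\mu_l,\ \sigma v,\ \kappa^2\sigma f_v\big).$$
This is defined on any given ball of $E$ for small $\sigma$. By (12),
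$$D(\kappa^2\sigma\mu_l,\ \sigma v)=D\big(\kappa^2\sigma(\mu_l+K_\sigma(\mu_l)+f_v),\ 0\big).$$
By (13), $H(q,0,0)=0$ for all small $q$, so $\partial_qH(0,0,0)=0$. Hence $K'_\sigma\to0$ uniformly on balls.

For each $\mu_l\in E$ we have, in $C^1(\overline\Sigma)$,
$$G_{\kappa^2\sigma\mu_l}(\cdot,\sigma v)=u_*+\sigma\,v\cdot\nabla_yG_0(\cdot,0)+\kappa^2\sigma\,\mathcal G(\mu_lu_*)+o(\sigma),$$
$$G_{\kappa^2\sigma(\mu_l+f_v)}(\cdot,0)=u_*+\kappa^2\sigma\,\mathcal G(f_vu_*)+\kappa^2\sigma\,\mathcal G(\mu_lu_*)+o(\sigma).$$
By (20) and (13), $K_\sigma(\mu_l)\to0$ in $Z$. Lemma B.2 now gives
$$d_{TV}\Big(\mathbb P_{\sigma v},\ \text{law of }D\big(\kappa^2\sigma(\mu_l+f_v),0\big)\Big)\to0,\qquad\sigma\to0. \tag{21}$$

*Step 3: the Bayes risk.* We finish with the standard argument of Hájek and Le Cam [18, Chapter 8]. Give $v$ the prior $N(0,T^2I)$, and suppose that $\mu_l+f_v$ is observed on all of $\mathbb R^3$. By (19) and the Cameron–Martin formula, the posterior is Gaussian with covariance $(J+T^{-2})^{-1}I$. By Anderson's lemma, the posterior mean minimizes the expected loss $\min(|\hat v-v|^2,M)$. So every estimator $\hat v$ has Bayes risk at least
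$$\mathbb E\min\big(|\omega|^2/(J+T^{-2}),\,M\big),\qquad\omega\sim N(0,I_3). \tag{22}$$

Let $\hat y$ be any estimator, possibly depending on $\sigma$, and put $\hat v=\hat y/\sigma$. The second law in (21) is that of a function of $\mu_l+f_v$, so (22) bounds the Bayes risk of $\hat v$ under this law. The loss is bounded, and the prior probability that $\sigma v\notin W$ tends to zero. By (21) and dominated convergence in $v$, the quantity $\liminf_{\sigma\to0}\mathcal R(\sigma,L)/\sigma^2$ is at least (22).

Letting $M,T\to\infty$ gives the lower bound $3/J$, for all large $L$. Since $3/J$ is arbitrarily close to $l^2\mathcal V_*$, this proves (3). ∎

## D Proof of results in §5

**Proof of Theorem 5.1.** Let $u=G_q(\cdot,y)$, and let $\Pi_m$ be the projection onto spherical harmonics of degree $m$. On this degree, $\mathcal G$ has the radial kernel $g_m(r,t)=i\kappa\,j_m(\kappa r_<)h_m^{(1)}(\kappa r_>)$, where $r_<=\min(r,t)$ and $r_>=\max(r,t)$. The series for the Bessel functions [9, §2.4] give, uniformly for $0<r,t\le L$,
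$$g_m(r,t)=\frac{r_<^m}{(2m+1)\,r_>^{m+1}}\Big(1+O\Big(\frac1{m+1}\Big)\Big). \tag{23}$$

Fix $r_*\in(0,L)$ with $r_*\ge|y|$. Put $w(r)=\min(1,r_*/r)$ and
$$[f]_m=\operatorname*{ess\,sup}_{0<r<L}\ (m+1)^{1/2}\,r\,w(r)^{-m}\,\|\Pi_mf(r\,\cdot)\|_{L^2(S^2)} .$$
For every $\varepsilon>0$ we have
$$[G_0(\cdot,y)]_m\le C,\qquad[\mathcal Gf]_m\le\frac C{m+1}[f]_m,\qquad[qf]_m\le C_\varepsilon\sum_k\varepsilon^{|m-k|}[f]_k. \tag{24}$$
The first bound follows from (23) and the addition theorem. The second follows from (23) and $(r_</r_>)\,w(t)\le w(r)$. For the third, a polynomial of degree less than $|m-k|$ does not couple the degrees $m$ and $k$. The corresponding Taylor remainder of the entire function $q$ on $\overline\Omega$ decays faster than any exponential in $|m-k|$, while the ratio of the weights grows at most exponentially.

Let $a_m=[u]_m$ and $B=2L/r_*$. Since $u-G_0(\cdot,y)$ is bounded, $a_m\le CB^m$. So $A_N=\sup_ma_mB^{-(m-N)_+}$ is finite for each $N$. By (10) and (24), with $\varepsilon=1/(2B)$,
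$$a_mB^{-(m-N)_+}\le C+\frac{C}{m+1}A_N ,$$
with $C$ independent of $N$. Choose $m_1$ with $C/(m_1+1)\le\frac12$. Then $A_N\le\max(2C,\max_{m<m_1}a_m)$ for all $N$, so the sequence $a_m$ is bounded. Using (24) once more, we get
$$[u-G_0(\cdot,y)]_m\le C/(m+1).$$
By continuity, this estimate also holds at $r=L$.

If $y=0$, then $r_*$ is arbitrary, and $\|\Pi_mD(q,y)\|^{1/m}\to0$. If $y\ne0$, take $r_*=|y|$. With $P_m$ the Legendre polynomial, we obtain
$$\Pi_mD(q,y)=\frac1{4\pi L}\Big(\frac{|y|}L\Big)^mP_m\Big(\theta\cdot\frac y{|y|}\Big), \tag{25}$$
up to a relative error $O(1/m)$ in $L^2(S^2)$. In both cases, $|y|=L\lim_m\|\Pi_mD(q,y)\|^{1/m}$.

Now suppose that $D(q,y)=cD(q',y')$. By (11), $c\ne0$, so $|y|=|y'|$. If these are nonzero, (25) gives $|c|=1$ and $P_m(y\cdot y'/|y|^2)\to c$. Since $P_m(t)\to0$ for $|t|<1$, and $P_m(-1)=(-1)^m$, we conclude that $y=y'$. ∎

**Proof of Corollary 5.2.** The field can be written as $\mu(x)=e^{-|x|^2/2}\sum_{j\in\mathbb N_0^3}\omega_jx^j/\sqrt{j!}$, with independent standard Gaussian variables $\omega_j$. It is therefore almost surely entire.

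The matrices (1) for the whole sequence of arrays determine $D$ up to a factor. The limits in the preceding proof then identify $y$ as a measurable function of these matrices. Put the uniform prior on the grid. By martingale convergence, the posterior probability of the true point tends to one. So the most probable grid point has vanishing probability of error. ∎

## References

[1] H. Ammari, J. Garnier, V. Jugnon and H. Kang, Stability and resolution analysis for a topological derivative based imaging functional, *SIAM J. Control Optim.* 50 (2012).

[2] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[3] L. Borcea, J. Garnier, G. Papanicolaou and C. Tsogka, Enhanced statistical stability in coherent interferometric imaging, *Inverse Problems* 27 (2011).

[4] L. Borcea and I. Kocyigit, Imaging in random media with convex optimization, arXiv:1607.04625.

[5] L. Borcea, G. Papanicolaou, C. Tsogka and J. Berryman, Imaging and time reversal in random media, *Inverse Problems* 18 (2002), 1247–1279.

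[6] A. Chai, M. Moscoso and G. Papanicolaou, Array imaging of localized objects in homogeneous and heterogeneous media, arXiv:1512.07578.

[7] P. T. Chruściel and E. Delay, On mapping properties of the general relativistic constraints operator in weighted function spaces, with applications, *Mém. Soc. Math. Fr.* 94 (2003).

[8] S. L. Collier and D. K. Wilson, Performance bounds for passive sensor arrays operating in a turbulent medium: spherical-wave analysis, *J. Acoust. Soc. Am.* 116 (2004).

[9] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 3rd ed., Springer, 2013.

[10] J. Corvino, Scalar curvature deformation and a gluing construction for the Einstein constraint equations, *Comm. Math. Phys.* 214 (2000).

[11] E. Delay, Smooth compactly supported solutions of some underdetermined elliptic PDE, with gluing applications, *Comm. Partial Differential Equations* 37 (2012).

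[12] C. G. King, S. A. R. Horsley and T. G. Philbin, Designing scattering-free isotropic index profiles using phase-amplitude equations, arXiv:1802.02236.

[13] S. Kusiak and J. Sylvester, The scattering support, *Comm. Pure Appl. Math.* 56 (2003).

[14] S. Liu, H. Yang, J. Chen and A. Maleki, Fundamental limits of coherent imaging in the presence of atmospheric turbulence, arXiv:2611.06784.

[15] T. G. Philbin, Making geometrical optics exact, arXiv:1402.2811.

[16] R. Ramer, On nonlinear transformations of Gaussian measures, *J. Funct. Anal.* 15 (1974), 166–187.

[17] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*, Springer, 2000.

[18] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[19] F. Zolla, S. Guenneau, A. Nicolet and J. B. Pendry, Electromagnetic analysis of cylindrical invisibility cloaks and the mirage effect, *Opt. Lett.* 32 (2007).
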